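\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\LD}{\boldsymbol{LD}}
\newcommand{\Uad}{\boldsymbol{U}_{\rm ad}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Optimal control of media with a slowly growing flow curve]
{On optimal control of rigid-viscoplastic media\\
whose flow curve grows arbitrarily slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

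\maketitle

\begin{quote}
{\bf Abstract.} We study the optimal control of steady flows of an
incompressible rigid-viscoplastic medium in a bounded 3D domain, with inertia
and the no-slip condition. We prove that an optimal solution exists if the flow
curve is continuous, nondecreasing, polynomially bounded and tends to infinity,
no matter how slowly. Here the yield stress is bounded, the force lies in $L_3$,
the controls form a bounded weakly closed subset of $L_3$, and the cost is weakly
lower semicontinuous. The result covers the Prandtl--Eyring law and slower laws,
which have no coercivity of power type. Since the energy does not control the
velocity in $L_2$, the momentum balance is tested with almost all translates of
piecewise constant solenoidal fields, and an energy inequality is imposed. For
square integrable velocities this balance is the usual weak formulation. An
example shows that the theorem can fail for a bounded flow curve.
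\end{quote}

\section{Introduction}

A rigid-viscoplastic medium is described by a yield stress $g$, below which it
does not deform, and by a flow curve $\tau(s)=s\mu(s)$, which gives the
additional stress needed to deform it at the rate $s$. The flow curve is linear
for Bingham media, and it is a power $s^{p-1}$, $p>1$, for Herschel--Bulkley
media. Very strong shear thinning is described by curves that grow more slowly
than any power, such as the Prandtl--Eyring curve $\operatorname{arsinh}s$.

The mathematical theory of Bingham flows with inertia goes back to Duvaut and
Lions \cite{DL}. Artemov and Skobaneva \cite{AS} proved that steady
three-dimensional flows can be optimally controlled when the viscous stress is
monotone and $0<\mu_0<\mu(s)<\mu_1$. Related control problems are studied in
\cite{DLR,GTS}. For the steady three-dimensional equations themselves, weak
solutions for large data are known when $\tau$ grows like $s^{p-1}$ with $p>6/5$.
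This is proved in \cite{FMS,DMS}, and in \cite{BGMS} for laws with a yield
stress. Breit, Diening and Fuchs \cite{BDF} treated the Prandtl--Eyring law in
two dimensions, where the velocity is square integrable. For unsteady flows,
Abbatiello and Feireisl \cite{AF} allow very general laws, but their equations
contain an additional unknown Reynolds stress.

In this paper the lower bound on the viscosity in \cite{AS} is replaced by the
condition $\tau(s)\to\infty$, with no rate. The upper bound is relaxed to
polynomial growth. In this generality we take a bounded yield stress, and forces
and controls in $L_3$. We prove that every control produces a flow, that the set
of admissible pairs is compact, and that an optimal solution exists. The
constitutive law holds almost everywhere, and no Reynolds stress appears. The
condition $\tau(s)\to\infty$ cannot be omitted. We know of no earlier existence
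theorem for large data in three dimensions with inertia, even for the
uncontrolled steady Prandtl--Eyring fluid.

For such laws $v\otimes v$ need not be integrable, so the meaning of the momentum
balance has to be specified. We test it with virtual motions in which finitely
many polyhedral blocks slide along each other. If $v\in L_2$, this is equivalent
to the usual weak formulation. We do not prove that $v\in L_2$ in general, and in
general we obtain an energy inequality rather than an equality. Under the
hypotheses of \cite{AS}, with $\mu$ continuous, we recover the theorem of that
paper together with its energy equality. For a tracking cost in $L_2$ we obtain
an optimum among ordinary weak solutions, provided that one admissible pair has
finite cost.

The main difficulty is that there is no estimate in $W^1_p$ for any $p>1$. The
strain rate is merely equi-integrable, and in $L_1$ both Korn's inequality
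\cite{Orn} and the usual pressure estimates fail. Even on a plane, the exponent
$2$ is critical. Our key observation is that a sliding block sees only the
product of the tangential and normal velocities on its faces. On almost every
plane the first factor lies in the Lorentz space $L_{2,1}$ and the second lies in
its dual $L_{2,\infty}$.

Several ideas are borrowed. Balance laws on almost every surface are familiar
from the theory of Cauchy fluxes \cite{Sil}. Test fields that avoid
concentrations were used by DiPerna and Majda \cite{DM}. The planar $L_{2,1}$
estimate and its proof by projections are due to Spector and Van Schaftingen
\cite{SVS}. Our truncation is a version for integrable strain rates of the
solenoidal Lipschitz truncation of \cite{BDF,BDS}, and we apply it along the
lines of \cite{FMS,DMS}.

\section{Statement of the optimal control problem}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain. The problem is
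\begin{gather}
\dv(v\otimes v)-\dv\sigma+\nabla P=f+u,\qquad \dv v=0
   \quad\text{in }\Omega,\label{P1}\\
\sigma=\mu(|\E|)\E+g\frac{\E}{|\E|}\ \text{ if }\E\ne0,\qquad
   |\sigma|\le g\ \text{ if }\E=0,\label{law}\\
v|_{\partial\Omega}=0,\\
u\in\Uad,\qquad J(v,u)\to\min.\label{P4}
\end{gather}
Here $v$ is the velocity, $\E=\E(v)=\frac12(\nabla v+\nabla v^T)$ is the strain
rate, $P$ is the pressure and $u$ is the control. The stress deviator $\sigma$
takes values in the space $\mathbb M$ of symmetric trace-free matrices, equipped
with the Euclidean norm. The force $f$, the viscosity $\mu\ge0$, the yield stress
$g=g(x)\ge0$, the set $\Uad$ and the cost $J$ are given. We put
$$
\tau(s)=s\mu(s)\quad(s>0),\qquad \tau(0)=0,\qquad
\Psi(x,X)=g(x)|X|+\int_0^{|X|}\tau(s)\,ds .
$$

\begin{remark}
If $\tau$ is continuous and nondecreasing, then $\Psi(x,\cdot)$ is convex on
$\mathbb M$, and \eqref{law} means that $\sigma\in\partial\Psi(x,\E)$. In that
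case
\begin{equation}\label{elem}
|\sigma|\le g+\tau(|\E|),\qquad
\tfrac12|\E|\,\tau(\tfrac12|\E|)\le\Psi(x,\E)\le
\bigl(g+\tau(|\E|)\bigr)|\E|=\sigma:\E .
\end{equation}
\end{remark}

\section{Function spaces}

We write $L_s$ and $W^k_s$ for the Lebesgue and Sobolev spaces, $\|\cdot\|_s$ for
the norm of $L_s$, and $s'=s/(s-1)$. Let $\LD$ be the space of compactly
supported fields $w\in L_1(\R^3)$ whose distributional strain rate $\E(w)$
belongs to $L_1(\R^3)$. Define the dissipation and the energy class by
\begin{gather*}
D(v)=\int_\Omega\mu(|\E(v)|)\,|\E(v)|^2\,dx+\int_\Omega g|\E(v)|\,dx,\\
\V=\{v\in\LD:\ v=0\text{ a.e.\ outside }\Omega,\ \dv v=0,\ D(v)<\infty\}.
\end{gather*}
We write $v_j\wto v$ in $\V$ if $\sup_jD(v_j)<\infty$ and $\E(v_j)\wto\E(v)$
weakly in $L_1$.

Let $Ih=|x|^{-2}*h$. Since
$\Delta w=2\dv\E(w)-\nabla\operatorname{tr}\E(w)$, every $w\in\LD$ is the
convolution of $\E(w)$ with a kernel that is homogeneous of degree $-2$ and
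smooth away from the origin. Therefore
\begin{equation}\label{pot}
|w|\le C\,I|\E(w)|\quad\text{a.e.}
\end{equation}
If $w$ is supported in $\overline\Omega$, then for all $M>0$ and $y\in\R^3$ we
also have
\begin{gather}
|w|\le C\,I\bigl((|\E(w)|-M)_+\bigr)+C_1M\quad\text{a.e.},\label{split}\\
\|w(\cdot+y)-w\|_1\le C|y|^{1/2}\|\E(w)\|_1,\label{transl}
\end{gather}
with constants depending on $\Omega$. Estimate \eqref{transl} holds because, on
bounded sets, the $L_1$ modulus of continuity of the kernel is
$O(|y|\ln(1/|y|))$. It shows that a bound on $\|\E(w)\|_1$ gives compactness of
such fields in $L_1$.

For $w\in\LD$ we shall use the inequalities of Strauss \cite{Str} and Korn,
\begin{equation}\label{SK}
\|w\|_{3/2}\le C\|\E(w)\|_1,\qquad
\|\nabla w\|_s\le C_s\|\E(w)\|_s\quad(1<s<\infty).
\end{equation}
We also use the Poincar\'e--Korn inequality \cite[Ch.~II]{Tem}. For every ball
$B$ of radius $\varrho$ there is an affine field $R$ with $\E(R)=0$ such that
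\begin{equation}\label{PK}
\int_B|w-R|\,dx\le C\varrho\int_B|\E(w)|\,dx,\qquad
\sup_B|R|\le C\varrho^{-3}\int_B|w|\,dx .
\end{equation}

Finally, $\mathcal M$ denotes the uncentred maximal operator on $\R$ or $\R^3$.
It satisfies the weak type estimate \cite[Ch.~I]{St} and, as a consequence,
Kolmogorov's inequality on every set $Z$ of finite measure:
\begin{equation}\label{max}
\lambda|\{\mathcal Mh>\lambda\}|\le C\int_{\{|h|>\lambda/2\}}|h|,\qquad
\int_Z(\mathcal Mh)^{2/3}\le C|Z|^{1/3}\|h\|_1^{2/3}.
\end{equation}

\section{Main assumptions}

Fix $q\in\{2,3\}$. The principal case is $q=3$. The case $q=2$ is included in
order to cover the controls of \cite{AS}. We assume the following.
\begin{itemize}
\item[(i)] {\it The set $\Uad$ is nonempty, bounded and sequentially weakly
closed in $L_q(\Omega)$.}
\item[(ii)] {\it The cost $J\colon\V\times L_q(\Omega)\to\R\cup\{+\infty\}$
satisfies $J(v,u)\le\liminf J(v_j,u_j)$ whenever $v_j\wto v$ in $\V$ and
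$u_j\wto u$ in $L_q(\Omega)$.}
\item[(iii)] {\it The function $\tau$ is continuous and nondecreasing on
$[0,\infty)$, and $\tau(s)\le\mu_1(1+s)^{m-1}$ for some $\mu_1>0$ and $m\ge2$.}
\item[(iv)] {\it As $s\to\infty$, we have $\tau(s)\to\infty$ if $q=3$, and
$s^{-1/5}\tau(s)\to\infty$ if $q=2$.}
\item[(v)] {\it The function $g$ is measurable, and $0\le g\le\tau(\gamma)$ for
some measurable $\gamma\ge0$ with $\gamma\,\tau(\gamma)\in L_1(\Omega)$.}
\item[(vi)] {\it The force $f$ belongs to $L_q(\Omega)$.}
\end{itemize}
Throughout the paper $r=m'\in(1,2]$. Since $(m-1)(r-1)=1$, condition (iii) gives
\begin{equation}\label{Lr}
\tau(s)^r\le C\bigl(1+s\tau(s)\bigr).
\end{equation}
In particular, $g\in L_r(\Omega)$.

\begin{remark}
By (iv), every bounded measurable $g\ge0$ satisfies (v) with a constant $\gamma$.
For $q=3$ one may take $\tau(s)=\operatorname{arsinh}s$ or
$\tau(s)=\ln\ln(e+s)$, as well as any positive power of $s$. Neither strict
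monotonicity nor a doubling condition is required.
\end{remark}

\begin{remark}\label{remAS}
If $\mu$ is continuous, the hypotheses of \cite{AS} imply (i)--(vi) with $q=m=2$
and $\gamma=g/\mu_0$. Continuity is not listed in \cite{AS}, but it is needed for
the hemicontinuity of the viscous operator, which is used there.
\end{remark}

\section{Variational formulation:\\ admissible pairs and optimal solutions}

A {\it block field} is a vector field $\varphi$ that is constant on each of
finitely many non-overlapping bounded convex polyhedra, vanishes elsewhere, and
satisfies $\dv\varphi=0$ in the sense of distributions on $\R^3$. Its gradient is
a finite sum of surface measures,
$$
\nabla\varphi=\sum_k b_k\otimes n_k\;dS|_{\Gamma_k},\qquad b_k\cdot n_k=0 .
$$
Here $\Gamma_k\subset\supp\varphi$ is a plane polygon with unit normal $n_k$, and
$b_k$ is the jump of $\varphi$ across it. For a measurable symmetric matrix field
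$T$ and $a\in\R^3$ put
\begin{equation}\label{flux}
T[\varphi](a)=\sum_k\int_{\Gamma_k}b_k\cdot T(a+y)n_k\,dS_y .
\end{equation}
By Fubini's theorem, changing $T$ on a null set changes $T[\varphi]$ only on a
null set. If $T\in L_s(\R^3)$ with $s\ge1$, and $\theta$ is a continuous function
with compact support, then
\begin{equation}\label{conv}
\|T[\varphi]\|_s\le|\nabla\varphi|(\R^3)\,\|T\|_s,\qquad
\int\theta\,T[\varphi]\,da=\int T:\nabla(\theta*\varphi)\,dx .
\end{equation}

We first show that \eqref{flux} makes sense for $T=w\otimes w$ with $w\in\LD$.
For a unit vector $n$ and a function $0\le h\in L_1(\R^3)$ we write
$$
\Pi_t=\{x\cdot n=t\},\quad w'=w-(w\cdot n)n,\quad
\langle h\rangle(t)=\int_{\Pi_t}h\,dS,\quad h^*=\mathcal M\langle h\rangle .
$$

\begin{lemma}\label{Lslice}
Let $w\in\LD$ and $0\le h\in L_1(\R^3)$. Then for almost every $t$
\begin{equation}\label{slice}
\int_{\Pi_t}|w'|\,Ih\,dS\le C\,|\E(w)|^*(t)\,h^*(t),\qquad
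\int_{\Pi_t}|w'|\,|w|\,dS\le C\bigl(|\E(w)|^*(t)\bigr)^2,
\end{equation}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Take unit vectors $\xi_1,\xi_2,\xi_3$ orthogonal to $n$, at mutual angles
$2\pi/3$. The derivative of $w\cdot\xi_i$ along $\xi_i$ equals
$\xi_i\cdot\E(w)\xi_i$. Hence
$$
|w(x)\cdot\xi_i|\le H_i(x):=\int_\R|\E(w)|(x+s\xi_i)\,ds\quad\text{a.e.}
$$
On $\Pi_t$ the function $H_i$ depends only on the variable
$x\cdot(n\times\xi_i)$, and its integral in this variable is
$\langle|\E(w)|\rangle(t)$. Let $l_i(\lambda)$ be the length of the set of values
of this variable at which $H_i>\lambda/2$.

At every point, at least two of the numbers $|w\cdot\xi_i|$ are not less than
$|w'|/2$. So for almost every $t$ the set
$Z_\lambda=\{x\in\Pi_t:|w'|>\lambda\}$ has area at most
$C\sum_{i<k}l_i(\lambda)l_k(\lambda)$. It follows that
\begin{equation}\label{L21}
\int_0^\infty|Z_\lambda|^{1/2}d\lambda
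\le C\sum_i\int_0^\infty l_i(\lambda)\,d\lambda
\le C\langle|\E(w)|\rangle(t)\le C|\E(w)|^*(t).
\end{equation}

Now let $Z\subset\Pi_t$ have area $\pi\varrho^2$, and let $y\in\Pi_s$. Comparison
with the disc centred at the projection of $y$ gives
$$
\int_Z|x-y|^{-2}dS_x\le\pi\ln\bigl(1+\varrho^2/(t-s)^2\bigr).
$$
The right-hand side decreases in $|t-s|$, and its integral in $s$ is
$2\pi^2\varrho$. Therefore $\int_ZIh\,dS\le C|Z|^{1/2}h^*(t)$. We take
$Z=Z_\lambda$, integrate in $\lambda$ and use \eqref{L21}. This proves the first
estimate. The second follows from it and \eqref{pot}.
\end{proof}

For $T=w\otimes w$ the integrand in \eqref{flux} is $(w\cdot b_k)(w\cdot n_k)$,
and $b_k$ is tangent to $\Gamma_k$. By Lemma~\ref{Lslice}, all these integrals
converge absolutely for almost every $a$.

We say that $T$ {\it balances} a locally integrable force $F$ in an open set
$\omega$ if, for every block field $\varphi$,
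\begin{equation}\label{bal}
T[\varphi](a)=\int F(a+y)\cdot\varphi(y)\,dy
\quad\text{for a.e.\ $a$ with }a+\supp\varphi\subset\omega .
\end{equation}

\begin{definition}
A pair $(v,u)\in\V\times\Uad$ is {\it admissible} for problem
\eqref{P1}--\eqref{P4} if there is $\sigma\in L_r(\Omega;\mathbb M)$ such that
\eqref{law} holds a.e.\ in $\Omega$, the field $\sigma-v\otimes v$ balances $f+u$
in $\Omega$, and
\begin{equation}\label{energy}
\int_\Omega\mu(|\E(v)|)\,|\E(v)|^2\,dx+\int_\Omega g|\E(v)|\,dx
\le\int_\Omega(f+u)\cdot v\,dx .
\end{equation}
The set of admissible pairs is denoted by $\G$.
\end{definition}

\begin{definition}
An {\it optimal solution} is a pair $(\widehat v,\widehat u)\in\G$ such that
$J(\widehat v,\widehat u)\le J(v,u)$ for all $(v,u)\in\G$.
\end{definition}

The next lemma compares \eqref{bal} with the usual formulation.

\begin{lemma}\label{Lequiv}
Let $T$ and $F$ be locally integrable in an open set $\omega$. Then $T$ balances
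$F$ in $\omega$ if and only if $\int T:\nabla\psi\,dx=\int F\cdot\psi\,dx$ for
all solenoidal $\psi\in C_c^\infty(\omega)$.
\end{lemma}

\begin{proof}
By \eqref{conv}, relation \eqref{bal} is equivalent to the integral identity for
the fields $\psi=\theta*\varphi$ with $\theta\in C_c^\infty$ and
$\supp\theta+\supp\varphi\subset\omega$. It remains to approximate an arbitrary
solenoidal $\psi\in C_c^\infty(\omega)$ by such fields.

Take a periodic triangulation of $\R^3$ and scale it by a factor $\delta$. The
fluxes of $\psi$ through the four faces of a tetrahedron add up to zero, so
exactly one constant vector has the same four fluxes. These vectors form a field
$\varphi_\delta$ with continuous normal components, that is, a block field. (It
is the lowest order Raviart--Thomas interpolant.) It is supported within distance
$C\delta$ of $\supp\psi$, and $|\varphi_\delta-\psi|\le C\delta$. Thus
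$\theta*\varphi_\delta\to\theta*\psi$ in $C^1$ for a mollifier $\theta$ with
small support. Finally, let $\theta$ tend to the Dirac mass.
\end{proof}

\begin{remark}\label{remweak}
An admissible pair therefore satisfies \eqref{P1} in the ordinary weak sense on
every open set where $v$ is square integrable. The lemma with $T=0$ shows that,
in all cases, $v$ and $\sigma$ determine the force up to a gradient.

In the setting of Remark~\ref{remAS}, $\V$ is the space of solenoidal fields in
$H_0^1(\Omega)$, and the weak formulation extends to all $\psi\in\V$. The choice
$\psi=v$ gives equality in \eqref{energy}, and $\psi=w-v$ gives the variational
inequality of \cite{AS}. Conversely, that inequality yields a stress $\sigma$ by
Lemma~\ref{Lcited}(b) below. So $\G$ is then exactly the admissible set of
\cite{AS}.
\end{remark}

\section{Solvability theorem for the optimal control problem}

\begin{theorem}\label{main}
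Let conditions {\rm(i)--(vi)} hold. Then the following statements are true.
\begin{itemize}
\item[(a)] For every $u\in\Uad$ there is $v\in\V$ with $(v,u)\in\G$.
\item[(b)] Every sequence $(v_j,u_j)\in\G$ has a subsequence such that
$v_j\wto v$ in $\V$, $v_j\to v$ in $L_{q'}(\Omega)$ and $u_j\wto u$ in
$L_q(\Omega)$, where $(v,u)\in\G$.
\item[(c)] Problem \eqref{P1}--\eqref{P4} has an optimal solution.
\end{itemize}
\end{theorem}

The following consequence concerns ordinary weak solutions only.

\begin{corollary}\label{cor}
Assume {\rm(i)} and {\rm(iii)--(vi)}. Let $\G_2$ be the set of pairs
$(v,u)\in(\V\cap L_2)\times\Uad$ that satisfy \eqref{energy} and solve
\eqref{P1}, \eqref{law} in the ordinary weak sense. Suppose that
$\G_2\ne\varnothing$, as is the case if $-f\in\Uad$. Then for all
$\widetilde v,\widetilde u\in L_2(\Omega)$ and $\lambda\ge0$ the functional
$$
J(v,u)=\|v-\widetilde v\|_2^2+\lambda\|u-\widetilde u\|_2^2
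$$
attains its minimum on $\G_2$.
\end{corollary}

The proofs rest on four lemmas, the first of which is known. Let $\X$ be the
space of solenoidal fields in $W^1_m(\Omega)$ with zero trace. The functional
$\Phi(v)=\int_\Omega\Psi(x,\E(v))\,dx$ is nonnegative, convex and continuous on
$\X$.

\begin{lemma}[see {\cite[Ch.~2, \S8]{Lio}} and \cite{ET}]\label{Lcited}
{\rm(a)} Let $\mathbf A\colon\X\to\X'$ be bounded and pseudomonotone, and let
$\langle\mathbf Av,v\rangle/\|v\|_{\X}\to\infty$ as $\|v\|_{\X}\to\infty$. Then
for every $F\in\X'$ there is $v\in\X$ with $F-\mathbf Av\in\partial\Phi(v)$.

{\rm(b)} Every element of $\partial\Phi(v)$ has the form
$w\mapsto\int_\Omega\sigma:\E(w)\,dx$, where $\sigma\in L_r(\Omega;\mathbb M)$
and $\sigma\in\partial\Psi(x,\E(v))$ a.e.
\end{lemma}

The second lemma lets us pass to the limit in the convective term.

\begin{lemma}\label{Lcont}
Let $v_j,v\in\LD$ be supported in $\overline\Omega$. Suppose that $v_j\to v$ in
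$L_1$ and that the sequence $\E(v_j)$ is bounded in $L_1$ and equi-integrable.
Then $(v_j\otimes v_j)[\varphi]\to(v\otimes v)[\varphi]$ in measure for every
block field $\varphi$.
\end{lemma}

\begin{proof}
All these functions vanish outside a fixed bounded set. So it suffices to show,
for each unit vector $n$, that
\begin{equation}\label{planes}
\int_{\Pi_t}|(v_j\cdot n)v_j'-(v\cdot n)v'|\,dS\to0
\quad\text{in measure with respect to }t.
\end{equation}
Fix $\delta>0$ and let $w$ be any of the fields $v_j$, $v$. Choose $M$,
independent of $w$, such that $h=(|\E(w)|-M)_+$ satisfies $\|h\|_1\le\delta^3$.
Let $\beta(s)$ be the point of $[-C_1M,C_1M]$ nearest to $s$. By \eqref{split} we
have $|w\cdot n-\beta(w\cdot n)|\le C\,Ih$. Hence Lemma~\ref{Lslice} gives
$$
\int_{\Pi_t}|w\cdot n-\beta(w\cdot n)|\,|w'|\,dS\le C|\E(w)|^*(t)\,h^*(t).
$$
By \eqref{max}, outside a set of $t$ of measure at most $C\delta$ we have
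$|\E(w)|^*\le\delta^{-1}$ and $h^*\le\delta^2$. There the right-hand side is at
most $C\delta$. On the other hand,
$\beta(v_j\cdot n)v_j'\to\beta(v\cdot n)v'$ in $L_1(\R^3)$, because $\beta$ is
bounded and continuous. Since $\delta$ is arbitrary, \eqref{planes} follows.
\end{proof}

The third lemma shows that, on solutions, the convective term is of lower order.
It is continuous with respect to less than one derivative of the test field.

\begin{lemma}\label{Llow}
There is $\alpha\in(0,1)$, depending only on $r$, with the following property.
Let $v\in\LD$ be supported in $\overline\Omega$, let $S-v\otimes v$ balance $F$
in $\Omega$, and let $\|\E(v)\|_1+\|S\|_r+\|F\|_r\le L$. If
$A\in W^2_m\cap C^{1,\alpha}$ is supported in a compact set $K\subset\Omega$,
then
\begin{equation}\label{low}
\Bigl|\int_\Omega\bigl(S:\nabla\curl A-F\cdot\curl A\bigr)dx\Bigr|
\le C(\Omega,K,L,r)\,\|A\|_{C^{1,\alpha}} .
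\end{equation}
\end{lemma}

\begin{proof}
Denote the integral in \eqref{low} by $\mathcal R(A)$. We use the linear box
spline \cite{BHR}
$$
\Lambda(x)=\bigl(1-\max\{0,x_1,x_2,x_3\}+\min\{0,x_1,x_2,x_3\}\bigr)_+ .
$$
It is continuous, piecewise affine and supported in $[-1,1]^3$. It is the density
of the convolution of the uniform probability measures on the four segments
$[-\frac12,\frac12]\zeta$, where $\zeta\in\{e_1,e_2,e_3,e_1+e_2+e_3\}$. Put
$\Lambda_\ell=\ell^{-3}\Lambda(\cdot/\ell)$. Halving each segment gives
$\Lambda_{2\ell}=\Lambda_\ell*\nu_\ell$, where $\nu_\ell$ is the convolution of
the four measures $\frac12(\delta_{\ell\zeta/2}+\delta_{-\ell\zeta/2})$. This is
an even probability measure on $[-\ell,\ell]^3$, so
\begin{equation}\label{second}
\|A-\nu_\ell*A\|_\infty\le C\ell^{1+\alpha}\|A\|_{C^{1,\alpha}} .
\end{equation}

Choose $\ell_0\le1$ with $K+[-2\ell_0,2\ell_0]^3\subset\Omega$, put
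$K'=K+[-\ell_0,\ell_0]^3$, and let $\ell\le\ell_0$. The fields
$\varphi_{\ell,i}=\ell^2\curl(\Lambda_\ell e_i)$, $i=1,2,3$, are block fields.
Each has a fixed number of faces, of area at most $C\ell^2$, with jumps at most
$C\ell^{-2}$. Moreover, $\|\varphi_{\ell,i}\|_1\le C\ell$. Let $Y_\ell$ be the
vector function with components $(v\otimes v)[\varphi_{\ell,i}]$. From
\eqref{bal} and \eqref{conv} we obtain
\begin{equation}\label{Y}
\|Y_\ell\|_{L_r(K')}\le C,\qquad
\mathcal R(\Lambda_\ell*B)=\ell^{-2}\int B\cdot Y_\ell\,da
\end{equation}
for every continuous field $B$ supported in $K'$.

We next show that $Y_\ell$ is small. Consider the cubes $Q$ of a grid of side
$\ell$ that meet $K'$. Let $c_Q$ be the mean of $v$ over the concentric cube
$5Q$, and put
$$
\omega_Q=\ell^{-2}\int_{5Q}|\E(v)|\,dx+\ell^{-3}\int_{5Q}|v-c_Q|\,dx .
$$
By \eqref{transl} and the bounded overlap of the cubes $5Q$,
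\begin{equation}\label{sums}
\sum_Q\ell^3\le C,\qquad\sum_Q\ell^3|c_Q|\le C,\qquad
\sum_Q\ell^3\omega_Q\le C\ell^{1/2}.
\end{equation}
Fix $Q$ and set $w=\chi_Q(v-c_Q)$, where the cut-off function
$\chi_Q\in C_c^\infty(5Q)$ equals $1$ on $3Q$ and $|\nabla\chi_Q|\le C/\ell$.
Then $\|w\|_1\le\ell^3\omega_Q$ and $\|\E(w)\|_1\le C\ell^2\omega_Q$. A constant
matrix contributes nothing to \eqref{flux}. So for a.e.\ $a\in Q$ the components
of $Y_\ell(a)$ are
$$
(w\otimes w)[\varphi_{\ell,i}](a)
+(c_Q\otimes w+w\otimes c_Q)[\varphi_{\ell,i}](a).
$$
By \eqref{conv}, the second term has $L_1$ norm at most $C\ell^3|c_Q|\omega_Q$.
By \eqref{slice}, a face lying in the plane $y\cdot n=t_0$ contributes at most
$C\ell^{-2}\bigl(|\E(w)|^*(a\cdot n+t_0)\bigr)^2$ to the first term. Kolmogorov's
inequality in \eqref{max}, on an interval of length $C\ell$, then gives
$$
\int_Q\bigl|(w\otimes w)[\varphi_{\ell,i}]\bigr|^{1/3}da
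\le C\ell^{-2/3}\,\ell^2\,\ell^{1/3}(\ell^2\omega_Q)^{2/3}
=C\ell^3\omega_Q^{2/3}.
$$
We sum over $Q$ and use H\"older's inequality together with \eqref{sums}:
$$
\int_{K'}|Y_\ell|^{1/3}da
\le C\sum_Q\ell^3\bigl(\omega_Q^{2/3}+|c_Q|^{1/3}\omega_Q^{1/3}\bigr)
\le C\ell^{1/6}.
$$
Define $\vartheta\in(0,1)$ by $\vartheta/3+(1-\vartheta)r=1$. The last estimate,
the bound in \eqref{Y} and H\"older's inequality yield
\begin{equation}\label{Y1}
\int_{K'}|Y_\ell|\,da\le C\ell^{\vartheta/6}.
\end{equation}

Finally, let $\alpha=1-\vartheta/12$ and $\ell_k=2^{-k}\ell_0$. The telescoping
series
$$
A=\Lambda_{\ell_0}*A+\sum_{k\ge1}\Lambda_{\ell_k}*(A-\nu_{\ell_k}*A)
$$
converges in $W^2_m$, and $\mathcal R$ is continuous on that space. By
\eqref{second}, \eqref{Y} and \eqref{Y1},
$$
|\mathcal R(A)|\le
C\|A\|_{C^{1,\alpha}}\Bigl(1+\sum_{k\ge1}\ell_k^{\vartheta/12}\Bigr).
$$
This is \eqref{low}.
\end{proof}

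The last lemma provides solenoidal test fields with bounded strain rate. It does
not require $\nabla w$ to be integrable.

\begin{lemma}\label{Ltrunc}
Let $w\in\LD$ be solenoidal, let $\lambda>0$, and put
$O=\{\mathcal M|\E(w)|>\lambda\}$. There is a solenoidal field $w^\lambda\in\LD$
such that $w^\lambda=w$ and $\E(w^\lambda)=\E(w)$ a.e.\ outside $O$, and
$$
\|\E(w^\lambda)\|_\infty\le C\lambda,\qquad\|w^\lambda\|_1\le C\|w\|_1,
$$
with an absolute constant $C$.
\end{lemma}

\begin{proof}
The set $O$ is open and bounded. Take a Whitney covering of $O$ by balls $B_i$
with centres $x_i$ and radii
$\varrho_i=\frac1{100}\operatorname{dist}(x_i,\R^3\setminus O)$, such that the
balls $5B_i$ have bounded overlap. Write $k\sim i$ if $B_k$ meets $B_i$. The
number of such $k$ is bounded, and for each of them $\varrho_k\le2\varrho_i$ and
$B_k\subset5B_i$. Let $\theta_i\in C_c^\infty(B_i)$ be an associated partition of
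unity on $O$, with $|\nabla^l\theta_i|\le C\varrho_i^{-l}$ for $l\le2$.

Let $R_i$ be given by \eqref{PK} on $5B_i$. Since $200B_i$ is not contained in
$O$,
$$
\int_{5B_i}|\E(w)|\,dx\le C\lambda\varrho_i^3,\qquad
\int_{5B_i}|w-R_i|\,dx\le C\lambda\varrho_i^4 .
$$
The fields $R_i$ are affine, so it follows that
\begin{equation}\label{RR}
|R_i-R_k|+\varrho_i|\nabla(R_i-R_k)|\le C\lambda\varrho_i
\quad\text{on }B_i\text{ for }k\sim i .
\end{equation}
Put $\widetilde w=w-\sum_i\theta_i(w-R_i)$. This series and the series of its
strain rates converge absolutely in $L_1$. Almost everywhere outside $O$ we have
$\widetilde w=w$ and $\E(\widetilde w)=\E(w)$, and there $|\E(w)|\le\lambda$. In
$O$ we have $\widetilde w=\sum_k\theta_kR_k$. Since $\E(R_k)=0$ and
$\sum_k\nabla\theta_k=0$, estimate \eqref{RR} gives
$|\E(\widetilde w)|\le C\lambda$.

It remains to remove the divergence. Let $\beta_k\in C_c^\infty(B_k)$ be a
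rescaled standard bump function with integral $1$. Define
$$
c_{ik}=\int\theta_k\nabla\theta_i\cdot(w-R_k)\,dx,\qquad
d_i=\sum_{k\sim i}\bigl(\theta_k\nabla\theta_i\cdot(R_i-R_k)-c_{ik}\beta_k\bigr).
$$
Then $d_i\in C_c^\infty(5B_i)$. Since $R_i$ and $w$ are solenoidal,
$$
\int d_i\,dx=\int\nabla\theta_i\cdot(R_i-w)\,dx=0 .
$$
From $\sum_i\nabla\theta_i=0$ we get $\sum_ic_{ik}=0$, and hence
$\sum_id_i=\sum_i\nabla\theta_i\cdot R_i=\dv\widetilde w$. By the estimates above
and the second inequality in \eqref{PK},
$$
N_i:=\sup\bigl(|d_i|+\varrho_i|\nabla d_i|\bigr)
\le C\min\Bigl\{\lambda,\ \varrho_i^{-4}\sum_{k\sim i}\int_{5B_k}|w|\,dx\Bigr\}.
$$

If $d\in C_c^\infty(B)$ has mean zero on the unit ball $B$, then Bogovski\u\i's
operator gives $z\in C_c^\infty(B)$ with $\dv z=d$ and
$\|z\|_{W^2_4}\le C\|d\|_{W^1_4}$; see \cite[\S III.3]{Gal}. By scaling and the
embedding $W^2_4\subset C^1$, there are $z_i\in C_c^\infty(5B_i)$ with
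$\dv z_i=d_i$ and $\varrho_i^{-1}|z_i|+|\nabla z_i|\le CN_i$. The series
$\sum_iz_i$ converges absolutely in $W^1_1$. The field
$w^\lambda=\widetilde w-\sum_iz_i$ is solenoidal. The two bounds on $N_i$,
together with \eqref{PK} and bounded overlap, give the two required estimates.
\end{proof}

\begin{remark}\label{remtr}
Let $w_j\in\LD$ be solenoidal and supported in $\overline\Omega$. Suppose that
$w_j\to0$ in $L_1$, that $\E(w_j)$ is bounded in $L_1$, and that
$1\le\lambda_j\le{\rm const}$. Then the fields $w_j^{\lambda_j}$ are supported in
a fixed ball and tend to zero in $L_1$. By \eqref{SK} they are bounded in $W^1_s$
for every $s<\infty$. Hence they tend to zero uniformly.
\end{remark}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
In Steps 1--4 we consider sequences $v_j\in\V$,
$\sigma_j,\rho_j\in L_r(\Omega;\mathbb M)$ and $F_j\in L_q(\Omega)$. We write
$E_j=\E(v_j)$ and assume that
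\begin{equation}\label{seq}
\begin{gathered}
\sigma_j\in\partial\Psi(x,E_j)\ \text{a.e.},\qquad
\rho_j\to0\ \text{in }L_r,\qquad F_j\wto F\ \text{in }L_q,\\
\sigma_j+\rho_j-v_j\otimes v_j\ \text{balances }F_j\text{ in }\Omega,\qquad
D(v_j)\le\int_\Omega F_j\cdot v_j\,dx .
\end{gathered}
\end{equation}

{\bf Step 1.} We derive bounds and extract limits. Put $p=1$ if $q=3$, and
$p=6/5$ if $q=2$. Then $\|v_j\|_{q'}\le C\|E_j\|_p$. This follows from \eqref{SK}
in the first case, and from \eqref{pot} and the Hardy--Littlewood--Sobolev
inequality $\|Ih\|_2\le C\|h\|_{6/5}$ in the second. By (iv), for every
$\varepsilon>0$ we have $s^p\le\varepsilon s\tau(s)+C_\varepsilon$. Therefore
$$
D(v_j)\le C\bigl(1+\|E_j\|_p^p\bigr)\le\tfrac12D(v_j)+C .
$$
So $D(v_j)$ is bounded and the functions $|E_j|^p$ are equi-integrable. By
\eqref{elem} and \eqref{Lr}, the sequence $\sigma_j$ is bounded in $L_r$. Along a
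subsequence,
$$
v_j\to v\ \text{in }L_1(\R^3),\qquad E_j\wto E=\E(v)\ \text{in }L_1(\R^3),\qquad
\sigma_j\wto\sigma\ \text{in }L_r(\Omega).
$$
The field $v$ is solenoidal and vanishes outside $\Omega$. Convexity of $\Psi$
and \eqref{elem} give
\begin{equation}\label{PsiE}
\int_\Omega\Psi(x,E)\,dx\le\liminf_{j\to\infty}D(v_j)<\infty .
\end{equation}

We claim that $v_j\to v$ in $L_{q'}$. If $q=2$, then \eqref{split} and the
Hardy--Littlewood--Sobolev inequality show that $|v_j|^2$ is equi-integrable,
which suffices. If $q=3$, we apply Lemma~\ref{Ltrunc} to $w_j=v_j-v$ with a fixed
$\lambda\ge1$. By \eqref{SK} and \eqref{max},
$$
\|w_j-w_j^\lambda\|_{3/2}\le C\|\E(w_j-w_j^\lambda)\|_1
\le C\int_{\{|\E(w_j)|>\lambda/2\}}|\E(w_j)|\,dx .
$$
The right-hand side is small for large $\lambda$, uniformly in $j$, and
$w_j^\lambda\to0$ uniformly by Remark~\ref{remtr}. This proves the claim. In
particular,
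\begin{equation}\label{work}
\int_\Omega F_j\cdot v_j\,dx\to\int_\Omega F\cdot v\,dx .
\end{equation}

{\bf Step 2.} We pass to the limit in the momentum balance. Fix a block field
$\varphi\ne0$. On the bounded open set $\{a:a+\supp\varphi\subset\Omega\}$ we
have
$$
(v_j\otimes v_j)[\varphi](a)
=(\sigma_j+\rho_j)[\varphi](a)-\int F_j(a+y)\cdot\varphi(y)\,dy\quad\text{a.e.}
$$
The right-hand side converges weakly in $L_r$ to the same expression with
$\sigma$ and $F$. By Lemma~\ref{Lcont}, the left-hand side converges in measure
to $(v\otimes v)[\varphi]$. The two limits must agree, so $\sigma-v\otimes v$
balances $F$ in $\Omega$.

{\bf Step 3.} We test the equations with truncations of $w_j=v_j-v$. On $\Omega$
put $\eta_j=\max\{|E_j|,\frac12|E|,\gamma\}$. By (v), \eqref{elem} and
\eqref{PsiE},
$$
|\E(w_j)|\le3\eta_j,\qquad|\sigma_j|\le2\tau(\eta_j),\qquad
\int_\Omega\eta_j\tau(\eta_j)\,dx\le C .
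$$
Fix $N\in\mathbb N$. Since $\tau$ is unbounded, there are numbers
$N=s_1<\dots<s_{N+1}$ with
$$
\frac{s_i}{s_{i+1}}+\frac{\tau(s_i)}{\tau(s_{i+1})}\le\frac1N,
\qquad i=1,\dots,N .
$$
For each $j$ choose $i=i(j)\le N$ such that the integral of $\eta_j\tau(\eta_j)$
over $\{s_i<\eta_j\le s_{i+1}\}$ is at most $C/N$. Put
$$
\lambda_j=6s_i,\qquad z_j=w_j^{\lambda_j},\qquad
O_j=\Omega\cap\{\mathcal M|\E(w_j)|>\lambda_j\}.
$$
By \eqref{max} we have $s_i|O_j|\le C\int_{\{\eta_j>s_i\}}\eta_j\,dx$, and in
particular $|O_j|\le C/N$. Splitting $O_j$ according to whether $\eta_j\le s_i$,
we find
$$
\lambda_j\int_{O_j}|\sigma_j|\,dx
\le C\int_{\{\eta_j>s_i\}}\bigl(\tau(s_i)\eta_j+s_i\tau(\eta_j)\bigr)dx .
$$
The last integrand is at most $2\eta_j\tau(\eta_j)$ where $\eta_j\le s_{i+1}$,
and at most $\eta_j\tau(\eta_j)/N$ elsewhere. Hence
\begin{equation}\label{bad}
\lambda_j\int_{O_j}|\sigma_j|\,dx\le\frac CN,
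\end{equation}
with $C$ independent of $j$ and $N$.

Keep $N$ fixed, so that Remark~\ref{remtr} applies to $z_j$. The potentials
$A_j=\curl\bigl((4\pi|x|)^{-1}*z_j\bigr)$ satisfy $\curl A_j=z_j$ and tend to
zero uniformly. By the Calder\'on--Zygmund estimate they are locally bounded in
$W^2_s$ for every $s<\infty$. Thus $A_j\to0$ locally in $C^{1,\alpha}$, with
$\alpha$ from Lemma~\ref{Llow}.

Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and put
$\psi_j=\curl(\chi A_j)=\chi z_j+\nabla\chi\times A_j$. Lemma~\ref{Llow} gives
$$
\int_\Omega\bigl((\sigma_j+\rho_j):\E(\psi_j)-F_j\cdot\psi_j\bigr)dx\to0 .
$$
Both $\psi_j$ and $\E(\psi_j)-\chi\E(z_j)$ tend to zero uniformly. Also
$\E(z_j)$ is uniformly bounded, and $\rho_j\to0$ in $L_r$. Therefore
$\int_\Omega\chi\,\sigma_j:\E(z_j)\,dx\to0$. By Lemma~\ref{Ltrunc} and
\eqref{bad}, this implies
\begin{equation}\label{good}
\limsup_{j\to\infty}\int_{\Omega\setminus O_j}\chi\,\sigma_j:(E_j-E)\,dx
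\le\frac CN .
\end{equation}

{\bf Step 4.} We identify the stress. Put $\sigma^0=(g+\tau(|E|))E/|E|$ where
$E\ne0$, and $\sigma^0=0$ elsewhere. Since $\partial\Psi(x,\cdot)$ is monotone,
$$
\Theta_j:=(\sigma_j-\sigma^0):(E_j-E)\ge0 .
$$
On the set $Z_k=\{x\in\Omega:|E|+g\le k\}$ the field $\sigma^0$ is bounded by a
constant $C_k$, so $\int_{Z_k}\chi\,\sigma^0:(E_j-E)\,dx\to0$. Outside $Z_k$ we
use the inequality
$$
\sigma_j:(E_j-E)\ge\Psi(x,E_j)-\Psi(x,E)\ge-\Psi(x,E).
$$
Now \eqref{good} gives
$$
\limsup_{j\to\infty}\int_{Z_k\setminus O_j}\chi\Theta_j\,dx
\le\frac CN+C_k\sup_j\int_{O_j}|E_j-E|\,dx
+\int_{\Omega\setminus Z_k}\Psi(x,E)\,dx .
$$
For every $\varepsilon>0$ we also have
$$
|\{\chi\Theta_j>\varepsilon\}|\le|\Omega\setminus Z_k|+\frac CN
+\frac1\varepsilon\int_{Z_k\setminus O_j}\chi\Theta_j\,dx .
$$
Let $j\to\infty$, then $N\to\infty$, and then $k\to\infty$. By
equi-integrability and \eqref{PsiE}, we obtain $\chi\Theta_j\to0$ in measure. As
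$\chi$ is arbitrary, $\Theta_j\to0$ a.e.\ in $\Omega$ along a subsequence.

By Egorov's theorem, $\Omega$ is exhausted, up to a null set, by an increasing
sequence of sets on which $|E|+g$ is bounded and $\Theta_j\to0$ uniformly. Let
$Z$ be a measurable subset of one of them. Then
\begin{equation}\label{prod}
\int_Z\sigma_j:E_j\,dx
=\int_Z\bigl(\Theta_j+\sigma^0:(E_j-E)+\sigma_j:E\bigr)dx
\to\int_Z\sigma:E\,dx .
\end{equation}
For $X\in\mathbb M$ we integrate the inequality
$\Psi(x,X)\ge\Psi(x,E_j)+\sigma_j:(X-E_j)$ over $Z$. Weak lower semicontinuity
and \eqref{prod} yield
$$
\int_Z\bigl(\Psi(x,X)-\Psi(x,E)-\sigma:(X-E)\bigr)dx\ge0 .
$$
Varying $Z$, and letting $X$ run through a countable dense set, we obtain
$\sigma\in\partial\Psi(x,E)$ a.e. This is \eqref{law}.

Since $\sigma_j:E_j\ge0$, relations \eqref{prod}, \eqref{seq} and \eqref{work}
give $\int_Z\sigma:E\,dx\le\int_\Omega F\cdot v\,dx$. Letting $Z$ exhaust
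$\Omega$, we get $D(v)\le\int_\Omega F\cdot v\,dx$. In particular, $v\in\V$ and
$v_j\wto v$ in $\V$.

{\bf Step 5.} We prove (a). Fix $u\in\Uad$ and define
$\mathbf A_j\colon\X\to\X'$ by
$$
\langle\mathbf A_jv,w\rangle=\frac1j\int_\Omega|\E(v)|^{m-2}\E(v):\E(w)\,dx
-\int_\Omega v\otimes v:\nabla w\,dx .
$$
The first term is bounded, continuous and monotone. The second maps weakly
convergent sequences to strongly convergent ones, because $\X$ is compactly
embedded in $L_4$. It vanishes for $w=v$. So $\mathbf A_j$ is bounded and
pseudomonotone, and it is coercive by Korn's inequality.

Lemma~\ref{Lcited} gives $v_j\in\X$ and $\sigma_j\in L_r(\Omega;\mathbb M)$, with
$\sigma_j\in\partial\Psi(x,E_j)$ a.e., such that
$$
\int_\Omega(\sigma_j+\rho_j-v_j\otimes v_j):\nabla w\,dx
=\int_\Omega(f+u)\cdot w\,dx\qquad\forall\,w\in\X,
$$
where $E_j=\E(v_j)$ and $\rho_j=j^{-1}|E_j|^{m-2}E_j$. Extended by zero, $v_j$
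belongs to $\V$. The choice $w=v_j$ gives
$$
D(v_j)+j^{-1}\|E_j\|_m^m=\int_\Omega(f+u)\cdot v_j\,dx .
$$
As at the start of Step 1, both sides are bounded. Hence
$\|\rho_j\|_r^r=j^{-r}\|E_j\|_m^m\le Cj^{1-r}\to0$. By Lemma~\ref{Lequiv}, all
conditions in \eqref{seq} hold with $F_j=f+u$. Steps 1--4 now produce a field $v$
with $(v,u)\in\G$.

{\bf Step 6.} Let $(v_j,u_j)\in\G$. By (i), a subsequence of $u_j$ converges
weakly to some $u\in\Uad$. Steps 1--4 with $\rho_j=0$ and $F_j=f+u_j$ prove (b).
By (a), the set $\G$ is nonempty. Applying (b) to a minimizing sequence and using
(ii), we obtain (c).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
By Lemma~\ref{Lequiv}, $\G_2=\{(v,u)\in\G:v\in L_2\}$. Put $J=+\infty$ when
$v\notin L_2$. Convergence in $\V$ implies convergence in $L_1$, so (ii) holds by
Fatou's lemma and the weak lower semicontinuity of the norm. Since
$\G_2\ne\varnothing$, the optimal solution from Theorem~\ref{main} has finite
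cost. It therefore lies in $\G_2$. If $-f\in\Uad$, then $(0,-f)\in\G_2$.
\end{proof}

We finish by showing that the flow curve cannot be allowed to stay bounded.

\begin{proposition}
Let $q=3$, $\tau(s)=\min\{s,1\}$, $g=1$ and $f=0$, so that {\rm(iii)}, {\rm(v)}
and {\rm(vi)} hold. There are $\Uad$ and $J$ satisfying {\rm(i)} and {\rm(ii)}
for which problem \eqref{P1}--\eqref{P4} has no optimal solution.
\end{proposition}

\begin{proof}
We may assume that $\Omega$ contains the ball $|x|\le4\delta$. Put
$\varrho=(x_1^2+x_2^2)^{1/2}$, and let $d(x)$ be the distance from $x$ to the
circle $\{\varrho=2\delta,\ x_3=0\}$. Choose $0\le h_0\in C_c^\infty(0,\delta)$
with $h_0\ge2/\delta$ near $\delta/2$. Choose also
$0\le\beta\in C_c^\infty(\R)$ with integral $1$. For large $j$ put
$$
h_j(s)=h_0(s)+j\beta\bigl(j(s-\delta/2)\bigr),\qquad
\omega_j(s)=\int_s^\infty h_j,\qquad v_j=\omega_j(d)\,e_3\times x .
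$$
These fields are smooth, solenoidal, uniformly bounded and compactly supported in
$\Omega$. Their strain rates are $\E(v_j)=2^{-1/2}\varrho\,h_j(d)\,\Xi$, where
$\Xi$ is a fixed smooth $\mathbb M$-valued field of unit norm on
$\{0<d<\delta\}$.

Take $\zeta\in C_c^\infty(0,\delta)$ with $0\le\zeta\le1$ and $\zeta=1$ on
$\supp h_0$. Define the Lipschitz field
$$
\sigma=\bigl(\zeta(d)+\tau(2^{-1/2}\varrho\,h_0(d))\bigr)\Xi,
$$
extended by zero. Wherever $h_j(d)\ne h_0(d)$, we have
$2^{-1/2}\varrho\,h_0(d)\ge1$. So this one field $\sigma$ satisfies \eqref{law}
with every $v_j$. The controls
$$
u_j=\dv(v_j\otimes v_j)-\dv\sigma=-\omega_j(d)^2(x_1,x_2,0)-\dv\sigma
$$
are bounded in $L_\infty$. Thus $(v_j,u_j)\in\G$, with equality in
\eqref{energy}, if $\Uad$ is a large closed ball of $L_3(\Omega)$.

The fields $v_j$ converge in $L_2$ to a piecewise smooth field $\widetilde v$
with a nonzero jump across the torus $d=\delta/2$. Hence
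$\widetilde v\notin\V$. The cost $J(v,u)=\|v-\widetilde v\|_2^2$ satisfies (ii).
Its infimum over $\G$ is zero and is not attained.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} A. Abbatiello, E. Feireisl, On a class of generalized solutions to
equations describing incompressible viscous fluids, {\it Ann. Mat. Pura Appl.}
{\bf 199} (2020), 1183--1195.

\bibitem{AS} M. A. Artemov, A. V. Skobaneva, On optimal control in a model of
rigid-viscoplastic media with Dirichlet boundary conditions, arXiv preprint,
August 2017 (in Russian).

\bibitem{BHR} C. de Boor, K. H\"ollig, S. Riemenschneider, {\it Box Splines},
Springer, 1993.

\bibitem{BDF} D. Breit, L. Diening, M. Fuchs, Solenoidal Lipschitz truncation and
applications in fluid mechanics, {\it J. Differential Equations} {\bf 253}
(2012), 1910--1942.

\bibitem{BDS} D. Breit, L. Diening, S. Schwarzacher, Solenoidal Lipschitz
truncation for parabolic PDEs, {\it Math. Models Methods Appl. Sci.} {\bf 23}
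(2013), 2671--2700.

\bibitem{BGMS} M. Bul\'\i\v cek, P. Gwiazda, J. M\'alek,
A. \'Swierczewska-Gwiazda, On steady flows of incompressible fluids with implicit
power-law-like rheology, {\it Adv. Calc. Var.} {\bf 2} (2009), 109--136.

\bibitem{DLR} J. C. De los Reyes, Optimization of mixed variational inequalities
arising in flow of viscoplastic materials, {\it Comput. Optim. Appl.} {\bf 52}
(2012), 757--784.

\bibitem{DMS} L. Diening, J. M\'alek, M. Steinhauer, On Lipschitz truncations of
Sobolev functions (with variable exponent) and their selected applications,
{\it ESAIM Control Optim. Calc. Var.} {\bf 14} (2008), 211--232.

\bibitem{DM} R. J. DiPerna, A. Majda, Reduced Hausdorff dimension and
concentration-cancellation for two-dimensional incompressible flow,
{\it J. Amer. Math. Soc.} {\bf 1} (1988), 59--95.

\bibitem{DL} G. Duvaut, J.-L. Lions, {\it Inequalities in Mechanics and Physics},
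Springer, 1976.

\bibitem{ET} I. Ekeland, R. Temam, {\it Convex Analysis and Variational
Problems}, North-Holland, 1976.

\bibitem{FMS} J. Frehse, J. M\'alek, M. Steinhauer, On analysis of steady flows
of fluids with shear-dependent viscosity based on the Lipschitz truncation
method, {\it SIAM J. Math. Anal.} {\bf 34} (2003), 1064--1083.

\bibitem{Gal} G. P. Galdi, {\it An Introduction to the Mathematical Theory of the
Navier--Stokes Equations. Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{GTS} T. Guerra, J. Tiago, A. Sequeira, On the optimal control of a class
of non-Newtonian fluids, arXiv:1510.04077.

\bibitem{Lio} J.-L. Lions, {\it Quelques m\'ethodes de r\'esolution des
probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

\bibitem{Orn} D. Ornstein, A non-inequality for differential operators in the
$L_1$ norm, {\it Arch. Rational Mech. Anal.} {\bf 11} (1962), 40--49.

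\bibitem{Sil} M. \v Silhav\'y, Cauchy's stress theorem and tensor fields with
divergences in $L^p$, {\it Arch. Rational Mech. Anal.} {\bf 116} (1991),
223--255.

\bibitem{SVS} D. Spector, J. Van Schaftingen, Optimal embeddings into Lorentz
spaces for some vector differential operators via Gagliardo's lemma,
{\it Rend. Lincei Mat. Appl.} {\bf 30} (2019), 413--436.

\bibitem{St} E. M. Stein, {\it Singular Integrals and Differentiability
Properties of Functions}, Princeton University Press, 1970.

\bibitem{Str} M. J. Strauss, Variations of Korn's and Sobolev's inequalities,
{\it Proc. Sympos. Pure Math.} {\bf 23}, Amer. Math. Soc., 1973, 207--214.

\bibitem{Tem} R. Temam, {\it Mathematical Problems in Plasticity},
Gauthier-Villars, 1985.

\end{thebibliography}

\end{document}
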